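# A Short Proof of the Second Order Directional Derivative Formula for Symmetric Matrix-valued Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be the symmetric matrix-valued function generated by $f:\mathbb R\to\mathbb R$. Zhang, Zhang and Xiao showed that $F$ is (parabolically) second-order directionally differentiable at $X$ exactly when $f$ is so at every eigenvalue of $X$, and they computed the derivative. We give a short, self-contained proof of the equivalence and of the formula, with the misprints of their 2011 preprint corrected. Up to a negligible remainder, $f$ is a polynomial plus positively homogeneous functions of polynomials. Homogeneity then reduces the second-order problem to the first-order one, and the first-order problem to continuity. No expansion of eigenvalues or eigenvectors is needed. As an application, we recover the second-order tangent set of the SDP cone.

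**Key words.** symmetric matrix-valued function; second-order directional derivative; Hermite interpolation; the SDP cone.

## 1 Introduction

A function $f:\mathbb R\to\mathbb R$ acts on a symmetric matrix $X=P\,\mathrm{diag}[\lambda_1(X),\dots,\lambda_n(X)]P^T$, with $P$ orthogonal, by
$$F(X)=P\,\mathrm{diag}[f(\lambda_1(X)),\dots,f(\lambda_n(X))]P^T .$$
The study of such maps goes back to Löwner [12]. For smooth $f$, Daleckii and Krein [5] expressed their derivatives through divided differences.

Semidefinite programming calls for nonsmooth $f$, since $\max\{0,x\}$ generates the projection onto the SDP cone. The first-order theory in this setting was developed by Sun and Sun [14], Shapiro [13], Chen, Qi and Tseng [4], and Ding, Sun and Toh [6].

The second-order theorem is due to Zhang, Zhang and Xiao [16, Theorem 3.1]. A journal version is [17]; our comparisons refer to the preprint [16]. Their proof first rederives Torki's second-order expansion of the eigenvalues [15]. It then expands the eigenvectors within two nested levels of eigenvalue clusters, passes to cluster points of the eigenvector matrices, and recombines the pieces. We know of no other proof for general $f$.

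Liu and Pan [11] specialized the theorem to the projection onto the SDP cone. Recently, building on both works, Kang and Yang [9] corrected several misprints and observed a self-similarity between the first and second derivatives of the projection.

Our purpose is to prove the theorem, with no added hypothesis, by a reduction to first order that is carried out on the scalar function. We write
$$f=g+\sum_k\big(d_k+\tfrac12e_k\big)\circ q_k+\rho .$$
Here $g$ and $q_k$ are polynomials with $q_k(X)=0$, the functions $d_k$ and $e_k$ are positively homogeneous of degrees one and two, and $\rho$ is negligible near the spectrum of $X$. Along a parabola $Y(t)$ starting at $X$ we have $q_k(Y(t))=tZ_k(t)$, and the factor $t$ comes out of $d_k$ and $e_k$. It remains to find a first-order expansion of $d_k(Z_k(t))$ and the limit of $e_k(Z_k(t))$. The same device proves the first-order formula in a few lines. The only result we take from perturbation theory is Weyl's inequality.

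The ingredients have precedents. The curve $Z_k(t)$ is a polynomial substitute for the operator in Kato's reduction process [10, §II.2.3], and $g$ replaces the locally constant function used in [6, 16]. Interpolation is a classical tool for differentiating smooth matrix functions [8, §6.6]. Carlsson [3, Lemma 2.6] discards a first-order remainder as we discard $\rho$. Differentiating orthogonal invariance is also standard; see [7]. What we add is the composite decomposition above and the proof that results from it.

Section 2 contains the decomposition and the first-order formula. The main theorem is proved in Section 3, and Section 4 applies it to the SDP cone.

We close this section with notation. Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, with the spectral norm $\|\cdot\|$ and with eigenvalues in decreasing order. For any $\varphi:\mathbb R\to\mathbb R$ and any symmetric $Y$, we write $\varphi(Y)$ for the matrix defined as above, so that $F(Y)=f(Y)$. This calculus respects sums, compositions and positive homogeneity, and it commutes with orthogonal conjugation. Moreover,
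$$\|\varphi(Y)\|=\max_i|\varphi(\lambda_i(Y))|,\qquad |\lambda_i(Y)-\lambda_i(X)|\le\|Y-X\| .\tag{1.1}$$
The second relation is Weyl's inequality [1, Corollary III.2.6]. By the first relation and polynomial approximation, $Y\mapsto\varphi(Y)$ is continuous whenever $\varphi$ is.

Given $X\in\mathcal S^n$, let $\mu_1>\dots>\mu_r$ be its distinct eigenvalues, and let the columns of $P_k$ form an orthonormal basis of the eigenspace of $\mu_k$. Put
$$M_{kl}=P_k^TMP_l,\qquad \Pi_k=P_kP_k^T,\qquad S_k=(\mu_kI-X)^\dagger=\sum_{l\ne k}\frac{\Pi_l}{\mu_k-\mu_l}.$$
A matrix $M$ is determined by its blocks $M_{kl}$. For symmetric $N$,
$$\varphi(P_kNP_k^T)=P_k\varphi(N)P_k^T\quad\text{if }\varphi(0)=0.\tag{1.2}$$
Divided differences are written $\varphi[x,y]$ and $\varphi[x,y,z]$. They are symmetric in their nodes. Repeated nodes occur only for polynomials and have the usual meaning.

A map $G$ is *second-order directionally differentiable* at $x$ if, for all $h$ and $w$, the limits
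$$G'(x;h)=\lim_{t\downarrow0}\frac{G(x+th)-G(x)}t,\qquad 
G''(x;h,w)=\lim_{t\downarrow0}\frac{G(x+th+\frac12t^2w)-G(x)-tG'(x;h)}{\frac12t^2}$$
exist and are finite. The factor $\frac12$ in the denominator is the normalization used in the expansions of [16]. All expansions in $t$ below are for $t\downarrow0$.

## 2 A polynomial reduction and the first order directional derivative

We begin with the polynomial case of the Daleckii–Krein formula.

**Lemma 2.1** *For a polynomial $p$ and $E\to0$ in $\mathcal S^n$,*
$$\big(p(X+E)-p(X)\big)_{kl}=p[\mu_k,\mu_l]E_{kl}+\sum_{j=1}^rp[\mu_k,\mu_j,\mu_l]E_{kj}E_{jl}+O(\|E\|^3).$$

**Proof.** By linearity we may take $p(x)=x^\nu$. Then
$$(X+E)^\nu-X^\nu=\sum_{a+b=\nu-1}X^aEX^b+\sum_{a+b+c=\nu-2}X^aEX^bEX^c+O(\|E\|^3).$$
Take blocks and use $p[x,y]=\sum_{a+b=\nu-1}x^ay^b$ and $p[x,y,z]=\sum_{a+b+c=\nu-2}x^ay^bz^c$. $\square$

By Hermite interpolation, choose polynomials $g,q_1,\dots,q_r$ such that, for all $k,l$ and $s\to0$,
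$$g(\mu_l+s)=f(\mu_l)+O(|s|^3),\qquad q_k(\mu_l+s)=\delta_{kl}\,s+O(|s|^3).\tag{2.1}$$
Then $g(X)=F(X)$ and $q_k(X)=0$. Condition (2.1) determines the first and second divided differences of these polynomials on the spectrum of $X$. Those of $g$ agree with those of $f$ at distinct nodes, while
$$g[\mu_k,\mu_k]=g[\mu_k,\mu_k,\mu_k]=0,\qquad g[\mu_k,\mu_k,\mu_l]=\frac{f(\mu_l)-f(\mu_k)}{(\mu_l-\mu_k)^2}\quad(l\neq k).\tag{2.2}$$
Up to the order of the nodes, the only nonzero ones of $q_k$ are
$$q_k[\mu_k,\mu_k]=1,\qquad q_k[\mu_k,\mu_k,\mu_l]=\frac1{\mu_k-\mu_l}\quad(l\ne k).$$
For $q_k$, Lemma 2.1 therefore reads
$$q_k(X+E)=\Pi_kE\Pi_k+\Pi_kES_kE\Pi_k+S_kE\Pi_kE\Pi_k+\Pi_kE\Pi_kES_k+O(\|E\|^3).\tag{2.3}$$

**Lemma 2.2** *Let $m\in\{1,2\}$. Suppose that, for each $k$,*
$$f(\mu_k+s)=f(\mu_k)+T_k(s)+o(|s|^m),$$
*where $T_k:\mathbb R\to\mathbb R$ is Lipschitz near $0$ and $T_k(0)=0$. Then, as $Y\to X$ in $\mathcal S^n$,*
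$$F(Y)=g(Y)+\sum_{k=1}^rT_k(q_k(Y))+o(\|Y-X\|^m).$$

**Proof.** Let $\rho=f-g-\sum_kT_k\circ q_k$. By (2.1) and the Lipschitz property,
$$T_k(q_k(\mu_l+s))=\delta_{kl}T_l(s)+O(|s|^3).$$
Hence $\rho(\mu_l)=0$ and $\rho(\mu_l+s)=o(|s|^m)$ for every $l$. By (1.1), $\|\rho(Y)\|=o(\|Y-X\|^m)$. $\square$

**Proposition 2.1** *Let $f$ be directionally differentiable at each $\mu_k$, and put $d_k=f'(\mu_k;\cdot)$. Then, for every curve $Y(t)=X+tH+o(t)$ in $\mathcal S^n$, we have $F(Y(t))=F(X)+tF'(X;H)+o(t)$, where*
$$F'(X;H)_{kl}=\begin{cases}d_k(H_{kk}),&k=l,\\ f[\mu_k,\mu_l]H_{kl},&k\ne l.\end{cases}\tag{2.4}$$

**Proof.** The function $d_k$ is positively homogeneous, so it is linear on each half-line and Lipschitz. The definition of $f'(\mu_k;\pm1)$ gives $f(\mu_k+s)=f(\mu_k)+d_k(s)+o(|s|)$. By Lemma 2.2 and homogeneity,
$$F(Y(t))=g(Y(t))+t\sum_kd_k\big(q_k(Y(t))/t\big)+o(t).$$
By (2.3), $q_k(Y(t))/t\to P_kH_{kk}P_k^T$. By continuity and (1.2), the $k$-th summand tends to $P_kd_k(H_{kk})P_k^T$. Expanding $g(Y(t))$ by Lemma 2.1 and (2.2) gives the result. $\square$

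## 3 Second order directional derivative of the symmetric matrix-valued function

Two lemmas precede the main theorem. The first concerns only the scalar function.

**Lemma 3.1** *Let $f$ be second-order directionally differentiable at $\mu_k$, and put $d_k=f'(\mu_k;\cdot)$ and $e_k=f''(\mu_k;\cdot,0)$. These functions are positively homogeneous of degrees one and two, locally Lipschitz, and directionally differentiable everywhere. Moreover,*
$$f(\mu_k+s)=f(\mu_k)+d_k(s)+\tfrac12e_k(s)+o(s^2),\tag{3.1}$$
$$f''(\mu_k;h,w)=d_k'(h;w)+e_k(h).\tag{3.2}$$

**Proof.** Homogeneity follows by rescaling $t$. Thus, on each closed half-line, $d_k(s)$ is a multiple of $s$ and $e_k(s)$ is a multiple of $s^2$, which gives the stated regularity. Formula (3.1) is the definition of $f''(\mu_k;\pm1,0)$ with $t=|s|$. For $s=t(h+\frac t2w)$, its right side is
$$f(\mu_k)+t\,d_k(h+\tfrac t2w)+\tfrac{t^2}2e_k(h)+o(t^2),$$
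and (3.2) follows. $\square$

Now fix $H,W\in\mathcal S^n$ and a curve
$$Y(t)=X+tH+\tfrac12t^2W+o(t^2)\tag{3.3}$$
in $\mathcal S^n$. Define
$$Z_k(t)=\frac{q_k(Y(t))}t,\qquad A_k=P_kH_{kk}P_k^T,\qquad V_k=P_k^T(W+2HS_kH)P_k .$$
Substituting $E=Y(t)-X$ in (2.3) gives
$$Z_k(t)=A_k+\tfrac t2P_kV_kP_k^T+t(S_kHA_k+A_kHS_k)+o(t).\tag{3.4}$$

Since $d_k$ is directionally differentiable everywhere, Proposition 2.1 applies to it at every symmetric matrix. We write $d_k'(H_{kk};V_k)$ for the directional derivative of $N\mapsto d_k(N)$ at $H_{kk}$ along $V_k$.

**Lemma 3.2** *Let $d_k$ be as in Lemma 3.1, and put $D_k=P_kd_k(H_{kk})P_k^T$. Then*
$$d_k(Z_k(t))=D_k+\tfrac t2P_k\,d_k'(H_{kk};V_k)P_k^T+t(S_kHD_k+D_kHS_k)+o(t).\tag{3.5}$$

**Proof.** The matrix $\Omega=S_kH\Pi_k-\Pi_kHS_k$ is skew-symmetric, so $U=e^{t\Omega}=I+t\Omega+O(t^2)$ is orthogonal. Since $S_k\Pi_k=\Pi_kS_k=0$,
$$\Omega M-M\Omega=S_kHM+MHS_k\qquad\text{whenever }M=\Pi_kM\Pi_k.\tag{3.6}$$
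Taking $M=A_k$, we see from (3.4) that
$$U^TZ_k(t)U=P_k\big(H_{kk}+\tfrac t2V_k\big)P_k^T+o(t).$$
Apply $d_k$ to both sides. By Proposition 2.1 for $d_k$ at $A_k$, dropping the $o(t)$ in the argument changes the value by $o(t)$. So (1.2) gives
$$U^Td_k(Z_k(t))U=P_k\,d_k\big(H_{kk}+\tfrac t2V_k\big)P_k^T+o(t)=D_k+\tfrac t2P_k\,d_k'(H_{kk};V_k)P_k^T+o(t).$$
Conjugate back and use (3.6) with $M=D_k$. $\square$

To state the theorem, let $\eta^k_1,\dots,\eta^k_{N_k}$ be the distinct eigenvalues of $H_{kk}$. Let the columns of $Q^k_a$ form an orthonormal basis of the eigenspace of $\eta_a^k$, and put $V_k^{ab}=(Q^k_a)^TV_kQ^k_b$.

**Theorem 3.1** *Let $f:\mathbb R\to\mathbb R$ and $X\in\mathcal S^n$. Then $F$ is second-order directionally differentiable at $X$ if and only if $f$ is second-order directionally differentiable at every eigenvalue of $X$. In that case $F'(X;H)$ is given by (2.4), and $B=F''(X;H,W)$ has the blocks*
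$$B_{kk}=C_k+2\sum_{j\ne k}\frac{f(\mu_j)-f(\mu_k)}{(\mu_j-\mu_k)^2}H_{kj}H_{jk},\tag{3.7}$$
$$B_{kl}=f[\mu_k,\mu_l]W_{kl}+2\sum_{j=1}^rg[\mu_k,\mu_j,\mu_l]H_{kj}H_{jl}+2\,\frac{d_k(H_{kk})H_{kl}-H_{kl}\,d_l(H_{ll})}{\mu_k-\mu_l}\quad(k\ne l).\tag{3.8}$$
*Here, with $\psi_{k,a}=f''(\mu_k;\eta^k_a,\cdot)$, the matrix $C_k$ is given by*
$$(Q^k_a)^TC_kQ^k_b=\begin{cases}\psi_{k,a}(V_k^{aa}),&a=b,\\ d_k[\eta^k_a,\eta^k_b]\,V_k^{ab},&a\ne b.\end{cases}\tag{3.9}$$
*Moreover, $F(Y(t))=F(X)+tF'(X;H)+\frac12t^2B+o(t^2)$ then holds along every curve (3.3).*

**Proof.** "$\Leftarrow$" By Lemma 3.1, we may apply Lemma 2.2 with $m=2$ and $T_k=d_k+\frac12e_k$. Since $q_k(Y(t))=tZ_k(t)$, homogeneity gives
$$F(Y(t))=g(Y(t))+t\sum_kd_k(Z_k(t))+\frac{t^2}2\sum_ke_k(Z_k(t))+o(t^2).$$
Expand $g(Y(t))$ by Lemma 2.1 and $d_k(Z_k(t))$ by Lemma 3.2. By continuity and (1.2), $e_k(Z_k(t))\to P_ke_k(H_{kk})P_k^T$. We obtain the asserted expansion, with
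$$B=g''(X;H,W)+\sum_k\Big\{P_kC_kP_k^T+2\,(S_kHD_k+D_kHS_k)\Big\},\tag{3.10}$$
where
$$g''(X;H,W)_{kl}=g[\mu_k,\mu_l]W_{kl}+2\sum_jg[\mu_k,\mu_j,\mu_l]H_{kj}H_{jl},\qquad C_k:=d_k'(H_{kk};V_k)+e_k(H_{kk}).$$
By (2.2) and the definition of $S_k$, the blocks of (3.10) are (3.7) and (3.8).

To identify $C_k$, apply (2.4) to $d_k$ at $H_{kk}$. For $a\ne b$ this gives (3.9) at once. For $a=b$, the block of $C_k$ is the scalar function $d_k'(\eta^k_a;\cdot)+e_k(\eta^k_a)$ evaluated at $V_k^{aa}$. By (3.2), this function is $\psi_{k,a}$.

"$\Rightarrow$" For $h,w\in\mathbb R$, take $H=hI$ and $W=wI$. Then
$$F\big(X+tH+\tfrac12t^2W\big)_{kk}=f\big(\mu_k+th+\tfrac12t^2w\big)I .$$
Hence the existence of $F'(X;H)$ and $F''(X;H,W)$ implies that of $f'(\mu_k;h)$ and $f''(\mu_k;h,w)$. $\square$

**Remark 3.1** Formulas (3.7)–(3.9) are what one obtains by adding the three expansions invoked in the proof of [16, Theorem 3.1]. Our $d_k(H_{kk})$ and $V_k$ are the $\Phi_k(\tilde H_{\alpha_k\alpha_k})$ and $\tilde V_k(H,W)$ of that paper. The formula displayed in the statement there omits the sum in (3.7), and its off-diagonal blocks lose a factor $2$ and a sign.

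The sum cannot be omitted. Take $f(x)=x$, $X=\mathrm{diag}[1,0]$, $H=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $W=0$. Then $B=0$, whereas $C_1=V_1=2$. The second term of (3.7) supplies the missing $-2$.

## 4 Applications

As in [16], the theorem yields the tangent sets of the cone $\mathcal S^n_-$ of negative semidefinite matrices. Let $f(x)=\max\{0,x\}$, so that $\mathrm{dist}(Y,\mathcal S^n_-)=\|F(Y)\|$. For $X\in\mathcal S^n_-$ we have $F(X)=0$, and hence
$$\mathcal T(X):=\{H:\mathrm{dist}(X+tH,\mathcal S^n_-)=o(t)\}=\{H:F'(X;H)=0\}.$$
Likewise, for $H\in\mathcal T(X)$,
$$\mathcal T^2(X;H):=\{W:\mathrm{dist}(X+tH+\tfrac12t^2W,\mathcal S^n_-)=o(t^2)\}=\{W:F''(X;H,W)=0\}.$$

If $\mu_1<0$, both sets equal $\mathcal S^n$. Suppose that $\mu_1=0$. We may take $g=0$. Also $d_1=f$, while all the other $d_k$ and all the $e_k$ vanish. By (2.4),
$$\mathcal T(X)=\{H\in\mathcal S^n:P_1^THP_1\preceq0\}.$$

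Let $H\in\mathcal T(X)$. Then $d_1$ vanishes on the spectrum of $H_{11}$. Furthermore, $\psi_{1,a}=0$ if $\eta^1_a<0$, and $\psi_{1,a}=f$ if $\eta^1_a=0$. If $H_{11}$ is nonsingular, Theorem 3.1 gives $\mathcal T^2(X;H)=\mathcal S^n$. Otherwise, let the columns of $Q$ form an orthonormal basis of $\ker H_{11}$. The theorem gives
$$F''(X;H,W)=P_1Q\,f(Q^TV_1Q)\,Q^TP_1^T .$$
Since $S_1=-X^\dagger$, we conclude that
$$\mathcal T^2(X;H)=\big\{W\in\mathcal S^n:\ Q^TP_1^T(W-2HX^\dagger H)P_1Q\preceq0\big\}.$$
This is the formula of Bonnans and Shapiro [2, (5.165)].
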